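# The planted directed polymer in finite dimensions: only one student reaches the Bayes threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planted directed polymer, in which a random walk is inferred from noisy images, on $\mathbb Z^d$ with $d\ge3$. We prove that Bayes optimal tracking sets in exactly at the critical point $\beta_c$ of the unplanted polymer, and that three phases of the teacher–student problem meet there. Our main result concerns students who use the wrong model. In a class that allows errors in the signal strength, the transition kernel and the form of the likelihood, exactly one student has threshold $\beta_c$. Every other student needs strictly more signal, and so does the most likely path of the correct posterior. The phase boundary is therefore re-entrant, unlike on the Cayley tree, where overconfidence costs nothing. The proof deforms the teacher in a way that never harms the given student but lowers the information in the images.

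## I. Introduction

Phase transitions in inference are usually located in the Bayes optimal setting, where the 'student' knows the model used by the 'teacher' to produce the data [1]. A student with the wrong model cannot have a lower threshold. It is much harder to decide whether the threshold is strictly higher. In the language of spin glasses, this asks whether the phase boundary is re-entrant at the Nishimori point [2]. In finite dimensions such questions have mostly been studied numerically [3].

Kim and Lamacraft [4] introduced the *planted directed polymer*, in which the path of a random walker is inferred from a sequence of noisy images. Their solution on a Cayley tree has two notable features. The Bayes optimal transition lies at the critical point of the ordinary directed polymer. Beyond that point the phase boundary is flat, so an arbitrarily overconfident student has the same threshold as the optimal one. They suggested that the transition should also be inherited on lattices of dimension $d\ge3$. McCulloch and Nahum [5] have since used renormalisation group arguments and simulations to predict the phase diagram in $d=3$, including a loss of tracking caused by misspecification alone.

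In this work we prove that the transition is inherited in every dimension $d\ge3$, and that the flat boundary is not. A student who does not know the signal strength has exactly one choice of model, within the class defined below, that works down to the Bayes threshold.

We do not compute any threshold. Instead we use the fact that a lattice has loops. A mismatched student weighs the two sides of some short loop differently from the optimal student. The teacher can then adjust the pixels near that loop so that the mismatched student loses nothing while the optimal student loses something. That loss pays for a uniform increase of the signal.

Section II states the problem and the results. Section III establishes the phase diagram, and Sec. IV proves the strict inequalities. Section V discusses earlier work and what remains open.

## II. Statement of the problem

Fix $d\ge3$ and a symmetric probability distribution $p$ on $\mathbb Z^d$ whose support $D$ is finite, contains $0$ and generates $\mathbb Z^d$. The main example is the lazy nearest-neighbour walk. The teacher's path $X^*=(x^*_t)$ starts at $0$ and has independent steps of law $p$. The images are

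$$\phi_{t,x}=\psi_{t,x}+\epsilon\,\delta_{x,x^*_t},\qquad 1\le t\le n,\quad x\in\mathbb Z^d, \tag{1}$$

where the $\psi_{t,x}$ are independent standard Gaussians. We write $\mathbb P_0$ and $\mathbb E_0$ for the law and expectation of pure noise.

A student chooses a symmetric kernel $q$ with support $D$, and a $C^1$ score function $u$ with $0<\kappa\le u'\le\Lambda$ for some constants $\kappa,\Lambda$. A path $X=(x_t)$ from the origin receives the weight

$$\prod_{t=1}^n q(x_t-x_{t-1})\,w(\phi_{t,x_t}),\qquad w=e^{u}. \tag{2}$$

The *posterior student* samples $X$ in proportion to (2). We write $Z_n$ for the total weight and $L_n=\ln Z_n$. The *maximum a posteriori (MAP) student* returns the path of largest weight, and $L_n$ is then the logarithm of that weight. In both cases the free energy is $F_n(\epsilon)=\mathbb E L_n$.

The *Gaussian student* with parameter $\beta>0$ takes $q=p$ and $u(\phi)=\beta\phi$. In the notation of Ref. [4], $\epsilon=\epsilon_{\rm T}/\sigma_{\rm T}$ and $\beta=\epsilon_{\rm S}\sigma_{\rm T}/\sigma_{\rm S}^2$. The posterior is Bayes optimal when $\beta=\epsilon$.

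Success is measured by the overlap

$$\overline Y=\frac1n\,\mathbb E\sum_{t=1}^n\delta_{x_t,x^*_t}.$$

We say that the student *tracks* if $\liminf_n\overline Y>0$ and

$$\mathbb P(|x_t-x_t^*|>R)\le Ce^{-cR}\qquad\text{for all }R\ge0\text{ and all }t\le n,$$

with $c,C>0$ independent of $n$. The root mean squared error is then bounded, for both filtering and smoothing.

Two further quantities measure the student's confidence. The self-overlap $\overline Y_{\rm S}$ is the mean overlap of two independent samples from (2). If $\nu_t$ is the student's predictive distribution for $x_t$ given the first $t-1$ images, we also put $\overline I=n^{-1}\sum_t\mathbb E\sum_x\nu_t(x)^2$.

### A. Relation to the directed polymer problem

At $\epsilon=0$, a posterior student is a directed polymer in a random medium. By Jensen's inequality $F_n(0)$ is superadditive, so

$$f=\lim_n F_n(0)/n=\sup_n F_n(0)/n$$

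exists. For the Gaussian student, $f(\beta)$ is convex and at most $\beta^2/2$. The critical point of the polymer is

$$\beta_c=\sup\{\beta:\ f(\beta)=\beta^2/2\}.$$

The function $F_n$ is nondecreasing in $\epsilon$. We call a student *unpinned at* $\epsilon$ if $F_n(\epsilon)-F_n(0)=o(n)$, and *pinned* otherwise.

The law of the images has density

$$W_n=\sum_Xp(X)\prod_{t=1}^n r(\phi_{t,x_t}),\qquad r(\phi)=e^{\epsilon\phi-\epsilon^2/2},$$

with respect to $\mathbb P_0$. Its relative entropy is $K_n(\epsilon)=\mathbb E_0[W_n\ln W_n]$. If $F_n^\beta$ denotes the free energy of the Gaussian posterior student, then

$$K_n(\epsilon)=F_n^{\epsilon}(\epsilon)-n\epsilon^2/2. \tag{3}$$

### B. Results

**Theorem 1 (phase diagram).** We have $0<\beta_c<\infty$, and the following statements hold.

**(a)** Every posterior student has a threshold $\epsilon_c\in[\beta_c,\infty)$. For $\epsilon<\epsilon_c$ we have $\overline Y\to0$, and for $\epsilon>\epsilon_c$ the student tracks.

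**(b)** The Bayes optimal student tracks for every $\epsilon>\beta_c$. For $0<\epsilon<\beta_c$, every estimator of the path has $\overline Y\to0$.

**(c)** For the Gaussian student, $\epsilon_c(\beta)\le\max(\beta,\beta_c^2/\beta)$. In particular $\epsilon_c(\beta_c)=\beta_c$.

**(d)** Let $\epsilon<\epsilon_c(\beta)$. If $\beta\le\beta_c$, the Gaussian student is diffuse: $\overline Y_{\rm S}\to0$. If $\beta>\beta_c$, the student is localised although wrong: $\liminf_n\overline I>0$.

The tracking phase and the two failure phases thus meet at $\beta=\epsilon=\beta_c$. Our main result is that no other student succeeds so close to the information limit.

**Theorem 2 (mismatch raises the threshold).**

**(a)** A posterior student has $\epsilon_c=\beta_c$ if and only if $q=p$ and $u(\phi)=\beta_c\phi+\mathrm{const}$.

**(b)** For Gaussian students and every $\alpha>0$,

$$\inf_{|\beta-\beta_c|\ge\alpha}\epsilon_c(\beta)>\beta_c .$$

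**(c)** For every MAP student there is $\eta>0$ such that $\overline Y\to0$ whenever $\epsilon<\beta_c+\eta$. One value of $\eta$ works for all Gaussian MAP students with $\beta\ge\beta_c$.

By (b), a student who misjudges the signal strength by any fixed factor other than one fails on an interval above $\beta_c$. By (c), there is an interval on which a sample from the true posterior tracks the walker while the mode of that posterior, the Viterbi path, has vanishing overlap.

## III. Phase diagram

### A. Pinning and tracking

Images with small relative entropy cannot change any student's free energy by much.

**Lemma 1.** If a law $\mathbb Q$ of the images has relative entropy $K$ with respect to $\mathbb P_0$, then every posterior or MAP student satisfies

$$\mathbb E_{\mathbb Q}L_n\le F_n(0)+\Lambda\sqrt{2nK}.$$

*Proof.* The function $L_n$ is $\Lambda\sqrt n$-Lipschitz in the Euclidean norm of the pixels. Gaussian concentration gives $\ln\mathbb E_0e^{\theta(L_n-F_n(0))}\le\theta^2\Lambda^2n/2$. The variational formula for relative entropy then gives

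$$\theta\,(\mathbb E_{\mathbb Q}L_n-F_n(0))\le K+\theta^2\Lambda^2n/2.$$

Optimise over $\theta>0$. ∎

**Lemma 2.**

(a) If a posterior or MAP student is unpinned at $\epsilon'$, then $\overline Y\to0$ at every $\epsilon<\epsilon'$.

(b) If a posterior student is pinned at $\epsilon$, then the student tracks at $\epsilon$. Moreover, $\mathbb P(\ln Z_n\le(f+c)n)\le Ce^{-cn}$ for some $c,C>0$.

*Proof.* Call $t$ a *contact* if $x_t=x_t^*$.

(a) Raising the signal from $\epsilon$ to $\epsilon'$ multiplies the weight of a path by at least $e^{\kappa(\epsilon'-\epsilon)}$ per contact. Apply Jensen's inequality, or keep the old maximiser in the MAP case. This gives

$$\kappa(\epsilon'-\epsilon)\,n\overline Y\le F_n(\epsilon')-F_n(\epsilon)\le F_n(\epsilon')-F_n(0)=o(n).$$

(b) Let $Z^*_{\tau,\tau'}$ be the total weight of paths from $(\tau,x^*_\tau)$ to $(\tau',x^*_{\tau'})$, using images $\tau+1,\dots,\tau'$. Let $Z^0_{\tau,\tau'}$ be the corresponding sum with a free endpoint and with $\psi$ in place of $\phi$. The laws of both depend only on $\tau'-\tau$. Since $F_m(0)\le fm$, concentration gives

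$$\mathbb P(\ln Z^0_{0,m}\ge fm+y)\le e^{-y^2/(2\Lambda^2m)},\qquad y\ge0. \tag{4}$$

The variables $Z^*$ are supermultiplicative, and independent on disjoint time intervals. By Kingman's theorem, $m^{-1}\ln Z^*_{0,m}$ converges almost surely and in mean to a constant $f^*$. Keeping only the teacher's path shows that $\mathbb E[1/Z^*_{0,m}]<\infty$. We may therefore cut time into blocks of large fixed length and apply a Chernoff bound. For each $\gamma>0$ this yields

$$\mathbb P\big(\ln Z^*_{0,m}\le(f^*-\gamma)m\big)\le Ce^{-cm}. \tag{5}$$

Decomposing at the last contact gives $Z_n\le\sum_{\tau=0}^nZ^*_{0,\tau}Z^0_{\tau,n}$. By (4) and the almost sure convergence, $n^{-1}\ln Z_n\le\max(f,f^*)+o(1)$ in probability. The positive parts of $n^{-1}\ln Z_n$ are uniformly integrable because $\mathbb EZ_n\le e^{Cn}$. Hence $\limsup F_n(\epsilon)/n\le\max(f,f^*)$, and pinning forces $f^*>f$. The last assertion of the lemma now follows from (5).

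Consider the event that $\tau$ is a contact, that there is no contact strictly between $\tau$ and $\tau'$, and that $\tau'$ is either a contact or equal to $n$. Its posterior probability is at most

$$\min\big(1,\ e^{\Lambda\epsilon}Z^0_{\tau,\tau'}/Z^*_{\tau,\tau'}\big).$$

By (4) and (5), the mean of this quantity is at most $Ce^{-c(\tau'-\tau)}$. Summing over $\tau\le t-m$ and $\tau'\ge t$, we find that the probability of no contact in $(t-m,t]$ is at most $Ce^{-cm}$. Steps are bounded, so this gives the exponential tail of $|x_t-x_t^*|$. Taking $m$ large and fixed gives $\liminf\overline Y>0$. ∎

### B. The Bayes optimal line

**Lemma 3.** We have $0<\beta_c<\infty$. For $\epsilon>0$, the three statements $K_n(\epsilon)=o(n)$, $f(\epsilon)=\epsilon^2/2$ and $\epsilon\le\beta_c$ are equivalent.

*Proof.* If $K_n(\epsilon)=o(n)$, then (3) and Lemma 1 give $\epsilon^2/2\le f(\epsilon)$, so equality holds.

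Conversely, suppose that $f(\epsilon)=\epsilon^2/2$ but $K_n(\epsilon)\ne o(n)$. By (3), the Bayes optimal student is pinned. Lemma 2(b) gives $\mathbb P(W_n\le e^{cn})\le Ce^{-cn}$ under the planted law. Therefore

$$\mathbb P_0(W_n\ge e^{-cn/2})\le\mathbb P_0(W_n>e^{cn})+e^{cn/2}\,\mathbb P(W_n\le e^{cn})\longrightarrow0.$$

This is a contradiction, since concentration gives $n^{-1}\ln W_n\to0$ in $\mathbb P_0$-probability.

Images with a weaker signal can be produced by rescaling and adding independent noise, so $K_n$ is nondecreasing. The set where $f(\epsilon)=\epsilon^2/2$ is thus an interval, and it is closed because $f$ is continuous.

For small $\epsilon$ we use $K_n\le\ln\mathbb E_0W_n^2=\ln\mathbb E e^{\epsilon^2T_n}$, where $T_n$ counts the meetings of two independent walks. This is bounded by transience, so $\beta_c>0$. Finally, the bound on the maximum of $|D|^n$ Gaussians gives $f(\beta)\le\beta\sqrt{2\ln|D|}$, so $\beta_c<\infty$. ∎

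### C. Proof of Theorem 1

(a) Let $\epsilon_c$ be the supremum of the signal strengths at which the student is unpinned. Lemmas 1 and 3 give $\epsilon_c\ge\beta_c$. Keeping only the teacher's path in $Z_n$ shows that $\epsilon_c<\infty$. Now apply Lemma 2.

(b) For $\epsilon>\beta_c$, Eq. (3) gives $F_n^\epsilon(\epsilon)/n\ge\epsilon^2/2>f(\epsilon)$. The Bayes optimal student is therefore pinned, and tracks.

For $\epsilon<\beta_c$, part (a) shows that the Bayes optimal overlap tends to zero. This overlap equals $n^{-1}\sum_t\mathbb E\sum_x\mu_t(x)^2$, where $\mu_t$ is the true posterior of $x_t^*$. Any estimator $\hat x_t$ has overlap $n^{-1}\sum_t\mathbb E\mu_t(\hat x_t)$. By Cauchy–Schwarz, this is at most the square root of the Bayes optimal overlap.

(c) For $\beta>\beta_c$, part (b) gives $\epsilon_c(\beta)\le\beta$. Now let $\beta\le\beta_c$ and $\gamma=\sqrt{\beta\epsilon}>\beta_c$. Write $\gamma\psi=\beta\psi'+\sqrt{\gamma^2-\beta^2}\,\psi''$ with independent noises. Jensen's inequality in $\psi''$ gives

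$$F_n^\beta(\epsilon)-n\beta^2/2\ \ge\ F_n^\gamma(\gamma)-n\gamma^2/2=K_n(\gamma).$$

The right side is not $o(n)$, while $f(\beta)=\beta^2/2$. Hence the student is pinned.

(d) Let $G_n(\beta,h)$ be the mean log partition function for the potential $\beta\psi+h\delta_{x,x^*_t}$. It is jointly convex. At $h=\beta\epsilon$ we have $\partial_hG_n=n\overline Y$, and Gaussian integration by parts gives $\partial_\beta G_n=n\beta(1-\overline Y_{\rm S})$. Since $G_n(\beta,h)\ge G_n(\beta,0)$, the tangent plane inequality gives

$$G_n(\beta',0)\ge G_n(\beta,0)+(\beta'-\beta)\,n\beta(1-\overline Y_{\rm S})-hn\overline Y .$$

As $\overline Y\to0$, every limit point of $\beta(1-\overline Y_{\rm S})$ is a subgradient of $f$ at $\beta$. For $\beta\le\beta_c$, the function $f$ touches its upper bound $\beta^2/2$, so the only subgradient is $\beta$. Thus $\overline Y_{\rm S}\to0$.

For $\beta>\beta_c$, put $U=\sum_x\nu_t(x)e^{\beta\psi_{t,x}-\beta^2/2}$. Then $\ln(Z_t/Z_{t-1})\ge\beta^2/2+\ln U$. Conditionally on the earlier images, $\mathbb EU=1$ and

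$$-\mathbb E\ln U\le\mathbb E\frac{(U-1)^2}{U}\le\big(\mathbb E(U-1)^4\;\mathbb EU^{-2}\big)^{1/2}\le C\sum_x\nu_t(x)^2,$$

where $\mathbb EU^{-2}$ is bounded by Jensen's inequality. Summing over $t$ gives

$$C\overline I\ge\beta^2/2-F_n^\beta(\epsilon)/n\longrightarrow\beta^2/2-f(\beta)>0.\qquad∎$$

## IV. Mismatched students

We take $n$ to be a multiple of three and group the images into blocks of three. Block $j$ consists of the times $3j+1,3j+2,3j+3$.

### A. A loop on which the students disagree

Fix $e\in D\setminus\{0\}$. Relative to a point $(3j,y)$, we select the following pixels. Each is given a target value and a component of a vector $V$.

| Pixels | Target | $V$ |
|---|---|---|
| entrance $(1,0)$ and exit $(3,0)$ | $0$ | $0$ |
| $z=(2,0)$ | $\xi$ | $v$ |
| $z'=(2,e)$ | $\xi'$ | $v'$ |
| walls $(1,x)$ and $(3,x)$, for $0\ne x\in D\cup(e+D)$ | $-M$ | $B$ |

Here $|v|,|v'|\le1\le B$, and $M\ge1$ will be chosen later. We set $V=0$ on all other pixels. A path through $z$ or $z'$ either meets a wall or uses both the entrance and the exit. Paths of the second kind come in pairs that differ only in the choice of $z$ or $z'$. We call these *loop pairs*.

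For $0<\iota\le1/2$, let $\mathcal C_M$ be the cube on which every listed pixel is within $\iota$ of its target. We call the data $(e,\xi,\xi',v,v',B,\iota)$ a *gadget* if

$$\rho\,p(0)^2e^{\epsilon\phi}v+p(e)^2e^{\epsilon\phi'}v'<0 \tag{6}$$

whenever $|\phi-\xi|,|\phi'-\xi'|,|\rho-1|\le\iota$ and $\beta_c\le\epsilon\le\beta_c+\iota$. Thus moving the pixels along $V$ lowers the Bayes optimal weight of a loop pair.

A gadget *favours* a student if, for every $M$ and every placement, $V\cdot\nabla L_n\ge0$ almost everywhere on the event that the listed pixels lie in $\mathcal C_M$.

**Lemma 4.** Every MAP student is favoured by some gadget. So is every posterior student except the one with $q=p$ and $u(\phi)=\beta_c\phi+\mathrm{const}$. For $\alpha>0$, a single gadget serves each of the following families of Gaussian students:

- posterior students with $\beta\ge\beta_c+\alpha$;
- posterior students with $\beta\le\beta_c-\alpha$;
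- MAP students with $\beta\ge\beta_c$.

*Proof.* Take $B=\Lambda/\kappa$, with $B=1$ for Gaussian students. Along $V$, the log weight of a path that meets a wall has derivative at least $\kappa B-\Lambda=0$. A path that avoids the walls, $z$ and $z'$ is unaffected. Only the loop pairs remain.

For a posterior student, the derivative of the total weight of a loop pair is a positive multiple of

$$q(0)^2w'(\phi_z)\,v+q(e)^2w'(\phi_{z'})\,v'. \tag{7}$$

Suppose that for some $e,\xi,\xi'$ the vectors

$$\big(q(0)^2w'(\xi),\ q(e)^2w'(\xi')\big)\quad\text{and}\quad\big(p(0)^2e^{\beta_c\xi},\ p(e)^2e^{\beta_c\xi'}\big)$$

are not parallel. Choose $(v,v')$ to have positive inner product with the first and negative inner product with the second. For small $\iota$, condition (6) holds and (7) is positive on $\mathcal C_M$, as required.

Suppose instead that the vectors are always parallel. Taking $\xi=\xi'$ gives $q(e)/q(0)=p(e)/p(0)$ for all $e$, so $q=p$. It follows that $w'(\xi)\propto e^{\beta_c\xi}$. Since $u'\ge\kappa$ implies $w(-\infty)=0$, we obtain $w(\xi)\propto e^{\beta_c\xi}$. This is the excluded student.

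For the Gaussian student with $\beta_1=\beta_c\pm\alpha>0$, make the construction with $\xi=0$ and $\xi'=1$. Then $v'$ has the sign of $\beta_1-\beta_c$. For general $\beta$, expression (7) has the sign of

$$p(0)^2v+p(e)^2e^{\beta(\phi_{z'}-\phi_z)}v'.$$

On $\mathcal C_M$ we have $\phi_{z'}\ge\phi_z$, so this stays positive as $\beta$ moves from $\beta_1$ further away from $\beta_c$.

For a MAP student take $v=-1$, $v'=0$, $\xi=0$ and $\iota=1/2$, so that (6) holds. Choose $\xi'\ge1$ so large that $q(e)^2w(\phi_{z'})>q(0)^2w(\phi_z)$ on $\mathcal C_M$. The maximiser is then never the member of a loop pair that passes through $z$, so $V\cdot\nabla L_n\ge0$. For Gaussian students, the choice made at $\beta_c$ works for all larger $\beta$. ∎

### B. The deformed teacher

Fix a gadget. Let $\chi$ be a smooth probability density supported in $\mathcal C_M$. Say that the teacher *rests* in block $j$ if $x^*_{3j}=\dots=x^*_{3j+3}$.

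When the teacher rests, place the gadget at $(3j,x^*_{3j})$. Under (1), its pixels have a Gaussian density $\varrho_\epsilon$, with mean $\epsilon$ at the entrance, at $z$ and at the exit, and mean zero elsewhere. The deformed teacher draws them instead from

$$\varrho_\epsilon-s\,V\cdot\nabla\chi=:\varrho_\epsilon R. \tag{8}$$

All other pixels are drawn as before, and the blocks are independent given $X^*$. The added term has integral zero, and it moves probability in the direction $V$.

Put $\delta=e^{-\beta_cM}$. Since $\chi$ is smooth and compactly supported, there is $s_0(M)>0$ such that

$$|R-1|\le\iota,\qquad|\nabla\ln R|\le\delta \tag{9}$$

for $0\le s\le s_0(M)$ and $\beta_c\le\epsilon\le\beta_c+\iota$. We stay in this range from now on. **The constants $c,C>0$ below depend only on $p$ and the gadget. They do not depend on $n,j,M,\epsilon$ or $s$.**

For a three-step path $\pi=(\pi_0,\dots,\pi_3)$ across a block, let $\ell_0(\pi)$ be the product of $r$ over its three pixels. If $\pi$ rests, put $\ell(\pi)=\ell_0(\pi)R_\pi$, where $R_\pi$ is $R$ evaluated on the gadget placed at $\pi$. Otherwise put $\ell(\pi)=\ell_0(\pi)$.

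The deformed law has density $W$ with respect to $\mathbb P_0$, obtained by multiplying the factors $\ell$ along a path and averaging over the walk. Write

$$K_n(\epsilon,s)=\mathbb E_0[W\ln W],\qquad F_n(\epsilon,s)=\mathbb E_0[WL_n].$$

To isolate block $j$, write

$$W=\sum_\pi g(\pi)\ell(\pi),\qquad g(\pi)=a(\pi_0)\,p(\pi)\,b(\pi_3),\qquad\overline W=\sum_\pi g(\pi). \tag{10}$$

Here $a(y)$ is the weight of the earlier blocks for paths ending at $y$, and $b(y)$ is the weight of the later blocks for paths starting at $y$. Under $\mathbb P_0$, the families $a$, $b$ and $\ell$ are independent. The law of $b$ is invariant under spatial translations.

Each $\ell(\pi)$ has mean one and lies between $\ell_0(\pi)/2$ and $2\ell_0(\pi)$. Its positive and negative moments of any fixed order are therefore bounded.

Write $\pi\sim\pi'$ if $|\pi_0-\pi_0'|\le10\max_{x\in D}|x|$. Each path has a bounded number of such neighbours, and the factors $\ell$ of non-neighbours depend on disjoint sets of pixels. We will also use Jensen's inequality in the form

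$$\frac1{\sum_i g_i\ell_i}\le\frac{\sum_i g_i/\ell_i}{(\sum_i g_i)^2}\qquad(g_i\ge0,\ \ell_i>0). \tag{11}$$

### C. Resting paths carry a fixed share of the overlap

The response of the entropy to $\epsilon$ and to $s$ will be controlled by

$$N_j=\mathbb E_0\sum_\pi\frac{g(\pi)^2}{\overline W}\qquad\text{and}\qquad J_j=\mathbb E_0\sum_{\pi\text{ resting}}\frac{g(\pi)^2}{\overline W},$$

respectively. We need to compare them even when both are very small. A local rerouting of paths does not suffice, because a path moving at maximal speed cannot be made to rest without moving its endpoints. We compare instead with the model in which the whole block is deleted.

**Lemma 5.** $N_j\le CJ_j$.

*Proof.* Let $p_3$ be the three-step kernel, and define

$$U_x=\sum_ya(y)b(y+x),\qquad S_x=\sum_ya(y)^2b(y+x)^2.$$

Then $\overline W=\sum_xp_3(x)U_x$. The law of $(U_x,S_x)$ does not depend on $x$. Moreover, $U_x$ has the law of the density for $n-3$ images. Put $N'=\mathbb E_0[S_0/U_0]\le1$. Using $\overline W\ge p_3(x)U_x$, we obtain

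$$N_j\le\sum_xp_3(x)^2\,\mathbb E_0\frac{S_x}{\overline W}\le N',\qquad J_j=p(0)^6\,\mathbb E_0\frac{S_0}{\overline W}. \tag{12}$$

We next bound the contribution of the event that $U_0$ is much smaller than $\overline W$. Let $H(y)=y\ln y-y+1\ge0$. Discarding the last block cannot increase relative entropy, so $K_{n-3}(\epsilon,s)\le K_n(\epsilon,s)$. Also, $\overline W$ is the conditional mean of $W$ given the pixels outside block $j$. Hence

$$\begin{aligned}
\sum_xp_3(x)\,\mathbb E_0\big[\overline W H(U_x/\overline W)\big]
&=K_{n-3}(\epsilon,s)-\mathbb E_0[\overline W\ln\overline W]\\
&\le\mathbb E_0[W\ln(W/\overline W)]\\
&\le\mathbb E_0\frac{(W-\overline W)^2}{\overline W}\le CN_j .
\end{aligned}$$

The last step holds because the conditional variance of $W$ is at most $C\sum_{\pi\sim\pi'}g(\pi)g(\pi')\le C\sum_\pi g(\pi)^2$.

Keep only the term $x=0$, and note that $H\ge2/5$ on $(0,1/4]$. This gives

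$$\mathbb E_0\big[\overline W;\ \overline W>4U_0\big]\le C_1N'$$

for a constant $C_1$. Since $S_0\le U_0^2$, for any $k\ge4$ we have

$$N'\le k\,\mathbb E_0\frac{S_0}{\overline W}+\mathbb E_0\big[U_0;\ \overline W>kU_0\big]\le\frac{k}{p(0)^6}J_j+\frac{C_1}{k}N'.$$

Take $k=\max(4,2C_1)$ and use (12). ∎

### D. Differential inequalities

For a resting path $\pi$, let $\mathbb E^\pi$ denote expectation when the gadget placed at $\pi$ has law $\chi$ and all other pixels are standard Gaussian. For a Lipschitz function $h$ of finitely many pixels,

$$\mathbb E_0[h\,\partial_\epsilon W]=\sum_j\sum_\pi\mathbb E_0\Big[g(\pi)\ell_0(\pi)\sum_{\zeta\in\pi}\partial_\zeta h\Big], \tag{13}$$

$$\mathbb E_0[h\,\partial_sW]=\sum_j\sum_{\pi\text{ resting}}\mathbb E^\pi\big[g(\pi)\,V\cdot\nabla h\big]. \tag{14}$$

Here $\zeta$ runs over the three pixels of $\pi$, and $\partial_\zeta$ is the derivative in the value of that pixel. Both formulae follow by differentiating one block at a time and integrating by parts. For (13), note that the added term in (8) does not depend on $\epsilon$, so $\partial_\epsilon\ell=\partial_\epsilon\ell_0$.

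We may differentiate $F_n$ and $K_n$ under the expectation, since $W$ is a finite sum of smooth terms with lognormal bounds. As $\mathbb E_0W=1$, the derivatives of $K_n$ are given by (13) and (14) with $h=\ln W$.

**Lemma 6.** If the gadget favours the student, then $\partial_sF_n\ge0$. Furthermore,

$$\partial_\epsilon K_n\le C\sum_jN_j,\qquad\partial_sK_n\le\sum_j\big(-cJ_j+C\delta N_j\big).$$

*Proof.* The first claim is (14) with $h=L_n$.

For a pixel $\zeta$ in block $j$,

$$\partial_\zeta W=\epsilon\sum_{\pi'\ni\zeta}g(\pi')\ell(\pi')+\sum_{\pi'\text{ resting}}g(\pi')\ell(\pi')\,\partial_\zeta\ln R_{\pi'}. \tag{15}$$

If $\zeta\in\pi$, only neighbours of $\pi$ contribute. By (9),

$$|\partial_\zeta\ln W|\le\frac CW\sum_{\pi'\sim\pi}g(\pi')\ell(\pi').$$

By (11) and the moment bounds, the average of $\ell_0(\pi)\ell(\pi')/W$ over block $j$ is at most $C/\overline W$. The contribution of this block to (13) is therefore at most

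$$C\,\mathbb E_0\sum_{\pi\sim\pi'}\frac{g(\pi)g(\pi')}{\overline W}\le CN_j.$$

This proves the bound on $\partial_\epsilon K_n$.

For $\partial_sK_n$, fix a resting path $\pi$ and suppose that its gadget pixels lie in $\mathcal C_M$. Let $\ell^*(\pi')$ be the product of $r$ over those pixels of $\pi'$ that are outside this gadget. The gadget pixels are bounded above uniformly in $M$, and the three pixels on $\pi$ are also bounded below. Therefore

$$\ell(\pi)\ge c,\qquad\ell(\pi')\le C\ell^*(\pi')\ \text{ for all }\pi', \tag{16}$$

and $\ell(\pi')\le C\delta\,\ell^*(\pi')$ if $\pi'$ meets a wall.

Put $T=\sum_{\pi'\sim\pi}g(\pi')\ell^*(\pi')$. Formula (15) gives three kinds of contribution to $V\cdot\nabla W$.

1. *Loop pairs.* Each contributes a nonnegative multiple of the left side of (6), with $\rho=1$ or $\rho=R_\pi$. All these contributions are nonpositive. By compactness in (6), the pair containing $\pi$ contributes at most $-c\,g(\pi)$.
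2. *Paths that meet a wall.* Together they contribute at most $C\delta T$.
3. *Derivatives of the factors $R_{\pi'}$.* By (9), these contribute at most $C\delta T$.

We conclude that

$$g(\pi)\,V\cdot\nabla\ln W\le-c\,\frac{g(\pi)^2}{W}+C\delta\,\frac{g(\pi)T}{W}. \tag{17}$$

Let $\langle\cdot\rangle$ denote the average over block $j$ under $\mathbb E^\pi$, with the other blocks fixed. By (16), $\langle W\rangle\le C\overline W$, and so $\langle1/W\rangle\ge c/\overline W$. After summing over resting paths, the first term of (17) contributes at most $-cJ_j$.

For the second term, put $A_\pi=\sum_{\pi'\sim\pi}g(\pi')=\langle T\rangle$. We claim that

$$\big\langle g(\pi)T/W\big\rangle\le CA_\pi^2/\overline W. \tag{18}$$

If $A_\pi\ge\overline W/2$, use $W\ge c\,g(\pi)$ from (16). The left side of (18) is then at most $CA_\pi\le2CA_\pi^2/\overline W$.

If $A_\pi<\overline W/2$, use $W\ge\frac12\sum_{\pi'\not\sim\pi}g(\pi')\ell^*(\pi')$. The coefficients $g$ in this sum total at least $\overline W/2$. Inequality (11) and the moment bounds give $\langle T/W\rangle\le CA_\pi/\overline W$. Since $g(\pi)\le A_\pi$, the claim follows in this case too.

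Finally, $\sum_{\pi\text{ resting}}A_\pi^2\le C\sum_{\pi'}g(\pi')^2$. The second term of (17) therefore contributes at most $C\delta N_j$. ∎

### E. Proof of Theorem 2

Fix a gadget. By Lemmas 5 and 6, we can choose $M$ so large that

$$\partial_sK_n\le-c_2\sum_jN_j,\qquad\partial_\epsilon K_n\le C_2\sum_jN_j$$

throughout the range (9), for all $n$. Set $\theta=c_2/C_2$. Then $K_n(\beta_c+\theta s,s)$ is nonincreasing in $s$ within that range.

Fix $0<s\le s_0(M)$ with $\eta:=\theta s\le\iota$. The number $\eta$ depends only on $p$ and the gadget. By Lemma 3,

$$K_n(\beta_c+\eta,s)\le K_n(\beta_c,0)=o(n).$$

For any student favoured by the gadget, Lemmas 6 and 1 now give

$$F_n(\beta_c+\eta)\le F_n(\beta_c+\eta,s)\le F_n(0)+o(n). \tag{19}$$

So far $n$ has been a multiple of three. Adding one image changes $L_n$ by at most a constant plus the maximum of $|u(\phi)|$ over $O(n^d)$ pixels. This has mean $O(\sqrt{\ln n})$, so the bound $F_n(\beta_c+\eta)\le F_n(0)+o(n)$ holds for all $n$.

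Every student favoured by the gadget is thus unpinned at $\beta_c+\eta$. Lemma 4 gives part (b) and the 'only if' direction of part (a). The 'if' direction is Theorem 1(c). Part (c) follows from Lemmas 4 and 2(a). ∎

## V. Conclusion

We have proved three things about the planted directed polymer in $d\ge3$.

1. The Bayes optimal transition lies at the critical point of the unplanted polymer.
2. A tracking phase with exponentially localised errors meets two distinct failure phases at that point.
3. Among the students considered, only the Gaussian posterior student with $\beta=\beta_c$ has the Bayes threshold.

The third result changes the advice that Kim and Lamacraft [4] drew from the tree, where a student ignorant of the signal strength may choose any $\beta\ge\beta_c$. On the lattice, such a student must choose $\beta_c$ itself. The two results are consistent, since the construction of Sec. IV A needs a loop.

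The closest earlier work is that of McCulloch and Nahum [5]. They predicted the phase structure of Theorem 1, used the non-strict bound that follows from Bayes optimality, and argued that misspecification can cause either kind of failure. Offer [6] had earlier found evidence for a tracking transition in three or more dimensions.

The proof of Theorem 1 adapts established tools. The planted ensemble is the size-biased polymer measure used by Birkner [7]. The polymer critical point was studied by Comets and Yoshida [8]. Junk and Lacoin [9] proved that it is also the boundary of weak disorder, although we need only its definition through the free energy. The argument for $\overline I$ follows Refs. [10, 11], and the excursion estimate in Lemma 2 is of a kind standard for disordered pinning [12].

As far as we know, the strict inequalities of Theorem 2 are new. The idea of moving a critical point by comparing two derivatives comes from the work of Aizenman and Grimmett on percolation [13]. The additional ingredients here are a deformation that acts with opposite signs on the two students, and the block deletion estimate of Lemma 5.

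Several questions remain. Our proof gives no useful numerical value for $\eta$, and it does not determine the shape of the boundary near the Nishimori point. We have not shown that $\epsilon_c(\beta)$ is monotone on either side of $\beta_c$. The argument also uses $\beta_c>0$, so it says nothing about mismatched students in one or two dimensions.
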